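# Rational rounding of nondegenerate solutions in semidefinite optimization with a constant-factor increase in rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the rank of a solution of a semidefinite optimization problem must grow when it is rounded to a rational solution that is exactly feasible. For rational data, we prove that every primal nondegenerate feasible solution of rank $r$ is a limit of rational feasible solutions of rank at most $11r$, whatever the matrix order $n$ and the number of equations $m$. The rounded solutions have encoding length polynomial in the input length and in the logarithms of the inverse accuracy and of a condition number. The factor cannot be smaller than 2, and no constant factor is possible without nondegeneracy. For generic data, a maximally complementary solution of primal rank at least $11\lceil 2m/n\rceil$ can be rounded with unchanged ranks, exact complementarity and exact primal feasibility. These are existence results, and we do not give a polynomial time algorithm.

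## 1 Introduction

In linear optimization with rational data, an interior solution with a small duality gap can be rounded to a rational strictly complementary optimal solution [21]. The output satisfies the equations exactly and has the support prescribed by the optimal partition. In semidefinite optimization (SDO), the rank plays the role of the size of the support. Here optimal solutions are typically irrational [11], so a rounding procedure has to give something up.

Mohammad-Nezhad and Terlaky [9] keep the ranks of the optimal partition and a zero complementarity gap, and they accept small violations of the primal and dual equations. Peyrl and Parrilo [14] keep the equations, but their projection generally returns a matrix of full rank. Dostert, de Laat, and Moustrou [5] keep both when the kernel of the solution is defined over the rationals or a quadratic field. Kolmogorov, Naldi, and Zapata [8] certify algebraic solutions instead of rational ones. Safey El Din and Zhi [17] decide whether a rational feasible solution exists, without a rank constraint.

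This leaves open how much rank one must pay for rationality and exact feasibility. An $LDL^T$ factorization and Carathéodory's theorem reduce the rank of a rational solution of $m$ equations to at most $m$. Over the reals, Barvinok [2] and Pataki [13] reach rank $\sqrt{2m}$. Bounds of this type grow with $m$, even if the solution to be rounded has rank one.

With $X=UU^T$, the question concerns rational points on an intersection of $m$ quadrics. If $U$ has one column, then the existence of such points is as hard as Hilbert's tenth problem over $\mathbb Q$, for which a negative solution has been announced [12]. If $U$ has many columns, then the circle method applies, see Birch [3]. The closest result that we know is due to Rydin Myerson [16]. For $s$ columns it requires roughly $s\varrho>8m$, where $\varrho$ is the least rank of a nonzero real combination of the constraint matrices. For dense generic data this is comparable with our bound. However, $\varrho\le2$ as soon as one equation fixes an entry of $X$, and then $s$ again grows with $m$. Bounds independent of $m$ are known for special systems, such as Pourchet's five squares theorem for univariate polynomials [15].

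In this paper, we prove a bound independent of $m$ and $n$ for every nondegenerate solution of an SDO problem with rational data. Let $g$ be the least rank of a matrix, feasible or not, at which the equations are nondegenerate.

- A nondegenerate feasible solution of rank $r$ is a limit of rational feasible solutions of rank at most $\max\{r+g,11g\}\le 11r$. Their encoding length is polynomial in the input length and in the logarithms of the inverse accuracy and of a condition number (Theorem 3).
- If an optimal solution has primal rank at least $11g$, and its range contains a nondegenerate subspace of codimension $8g$, then no increase in rank is needed. The primal infeasibility allowed in [9] can then be made zero, in rational numbers (Theorem 4). The subspace condition is automatic for generic data (Corollary 1).
- Any real rank bound that holds for all feasible right hand sides remains valid over $\mathbb Q$, up to a factor 11, for strictly feasible problems (Corollary 2). This yields bounds for rational sums of squares in several variables (Corollary 3).

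The proof follows Vinogradov's scheme for Waring's problem, in which two large sets of values are combined with one exponential sum, see [20]. The factorized equations can be highly singular away from the given solution, and two devices make the argument insensitive to this. The first is an interpolation argument on matrix pencils, which shows that $4g$ columns already produce nearly the largest possible number of values. The second is a signed weight, modeled on the truncated Möbius sums of sieve theory, which removes the singular series.

Section 2 collects notation and standard tools. Section 3 proves the rounding theorem for factorized solutions. Section 4 applies it to SDO and gives the lower bounds. Section 5 contains concluding remarks.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. We consider the pair

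$$
\begin{aligned}
(P)\qquad&\min\{\langle C,X\rangle \mid \mathcal A(X)=b,\ X\succeq0\},\\
(D)\qquad&\max\Big\{b^Ty \;\Big|\; \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\},
\end{aligned}
$$

where $\mathcal A(X):=(\langle A^i,X\rangle)_{i=1}^m$. Throughout, the data are rational, $m\ge1$, and $A^1,\dots,A^m\in\mathbb S^n$ are linearly independent.

By an optimal solution we mean a feasible triple $(X^*,y^*,S^*)$ with $X^*S^*=0$. It is maximally complementary if $X^*+S^*$ has the largest possible rank. In that case the ranges $\mathcal B$ of $X^*$ and $\mathcal N$ of $S^*$, together with $\mathcal T:=(\mathcal B+\mathcal N)^\perp$, form the optimal partition. Their dimensions are denoted by $n_{\mathcal B}$, $n_{\mathcal N}$, and $n_{\mathcal T}$.

For matrices $U,V$ with $n$ rows and equally many columns, define

$$
\beta(U,V):=\big(\operatorname{tr}(U^TA^iV)\big)_{i=1}^m,\qquad \phi(U):=\beta(U,U)=\mathcal A(UU^T).
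$$

The map $\beta$ is symmetric and bilinear, and $\phi([U,V])=\phi(U)+\phi(V)$. The derivative of $\phi$ at $U$ is $2\beta(U,\cdot)$. We call $U$ *nondegenerate* if this derivative is onto, that is, if

$$
\omega(U):=\min_{\|y\|=1}\Big\|\sum_{i=1}^m y_iA^iU\Big\|>0 .
$$

This property depends only on the range of $U$, so we also speak of nondegenerate subspaces. For feasible $X=UU^T$ it is the primal nondegeneracy of Alizadeh, Haeberly, and Overton [1], which holds at the optimal solutions of generic problems. The condition number

$$
\operatorname{cond}(U):=\max\{2,\ \|U\|,\ 1/\omega(U)\}
$$

depends only on $X=UU^T$, and we also denote it by $\operatorname{cond}(X)$.

Let $g$ be the least dimension of a nondegenerate subspace of $\mathbb R^n$. This is a generic rank in the sense of secant varieties, see e.g. [4]. Every nondegenerate solution has rank at least $g$. Some $m\times m$ minor of $\beta(U,\cdot)$ is a nonzero polynomial of degree $m$ in $U\in\mathbb R^{n\times g}$. Hence we can fix a nondegenerate matrix

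$$
U_0\in\{0,1,\dots,m\}^{n\times g}.
$$

**Convention on constants.** Let $\ell\ge2$ be an upper bound for $n$, $m$, and the encoding length of $(A^1,\dots,A^m,b)$. Further quantities bounded by $\ell$ are specified where needed. We write $x\lesssim y$, $y\gtrsim x$, or $x=O(y)$ if $|x|\le 2^{\ell^c}y$ for an absolute constant $c$. An integer $N$ is *large* if $N\ge2^{\ell^c}$ for a suitable absolute constant $c$. A reader interested only in existence may regard all these factors as constants independent of $N$.

The next lemma is a quantitative form of the inverse function theorem.

**Lemma 1.** *Let $W_0\in\mathbb R^{n\times k}$ be nondegenerate and $0<\epsilon\le1$. Assume that $k$, $\log\operatorname{cond}(W_0)$, and $\log(1/\epsilon)$ are at most $\ell$. Then there exist $\eta>0$ with $1/\eta\lesssim1$ and nonnegative functions $\psi$ on $\mathbb R^{n\times k}$ and $f$ on $\mathbb R^m$ with the following properties.*

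1. *The function $\psi$ vanishes outside the ball of radius $\epsilon$ about $W_0$, and $f$ vanishes outside a ball of radius $O(1)$ about the origin. Their suprema and Lipschitz constants are $O(1)$.*
2. *For every continuous function $\Psi$ we have $\int\psi(x)\Psi(\phi(x))\,dx=\int f(z)\Psi(z)\,dz$.*
3. *If $\|z-\phi(W_0)\|\le\eta$, then $f(z)\gtrsim1$, and $z=\phi(x)$ for some $x$ with $\|x-W_0\|\le\epsilon$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the kernel of $\beta(W_0,\cdot)$, which we identify isometrically with $\mathbb R^{nk-m}$. Put $\Phi(x):=(\phi(x),\Pi x)$. The inverse of $\Phi'(W_0)$ has operator norm at most $\operatorname{cond}(W_0)$, and $\Phi'$ has Lipschitz constant $O(1)$.

Thus there is $\rho\le\epsilon$ with $1/\rho\lesssim1$ such that $\Phi'(W_0)^{-1}\Phi'(x)-I$ has operator norm at most $1/2$ on the open ball of radius $\rho$ about $W_0$. On this ball $\Phi$ is a diffeomorphism, and its image contains the open ball of radius $\rho/(2\operatorname{cond}(W_0))$ about $\Phi(W_0)$. The latter contains a concentric closed cube of side $4\eta$, where $1/\eta\lesssim1$.

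Let $\chi$ be the product of the tent functions of height one on the sides of this cube. Set $\psi:=(\chi\circ\Phi)\,|\det\Phi'|$ on the ball about $W_0$, and $\psi:=0$ elsewhere. Let $f$ be the integral of $\chi$ over the last $nk-m$ coordinates. Property 2 is the change of variables formula, and properties 1 and 3 follow from the construction. □

We write $e(t):=\exp(2\pi\mathrm it)$. The only estimate that we import from analytic number theory is Weyl's inequality.

**Theorem 1** (Weyl, see Chapter 3 in [10])**.** *There is an absolute constant $c_0$ with the following property. If $|\xi-a/q|\le q^{-2}$ for coprime integers $a$ and $q\ge1$, then for every $\xi'\in\mathbb R$ and every interval $I$ of at most $L$ integers,*

$$
\Big|\sum_{t\in I}e(\xi t^2+\xi't)\Big|^2\le c_0\Big(\frac{L^2}{q}+L+q\Big)\log(2q).
$$

## 3 A rounding theorem for factorized solutions

Throughout this section, $0<\epsilon\le1$ and $W=[W_0,W_1,W_2]$ is a real matrix such that

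$$
\phi(W)=b,\qquad W_0\in\mathbb R^{n\times k}\text{ is nondegenerate},\qquad k\ge3g,\qquad W_1,W_2\in\mathbb R^{n\times4g}. \tag{1}
$$

Nothing else is required of $W_1$ and $W_2$, and they may be zero. We assume that $\ell$ also bounds $k$, $\log\|W\|$, $\log\operatorname{cond}(W_0)$, and $\log(1/\epsilon)$. Our aim is a rational matrix $U$ near $W$ with $\phi(U)=b$.

The set $2\beta(U_0,\mathbb Z^{n\times g})$ is a lattice of full rank in $\mathbb Q^m$. By the Hermite normal form, it has a basis of polynomial encoding length [19, Chapter 5]. Writing the equations in this basis does not change their solutions, and it increases $\ell$ at most polynomially. Hence we may assume that

$$
2\beta(U_0,\mathbb Z^{n\times g})=\mathbb Z^m. \tag{2}
$$

Let $M_0$ be the least common denominator of the entries of $A^1,\dots,A^m,b$ after this change. Define

$$
M:=M_0^2,\qquad M_1:=M_0^3,\qquad D:=nk,\qquad \delta:=\frac1{320\,m(D+3)},\qquad K:=\frac{16m}{\delta}.
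$$

Then $M\beta$ has integer coefficients, all divisible by $M_0$. The integers $1/\delta$ and $K$ are polynomially bounded in $\ell$. The rounded matrix will have denominator $MN$ for a large integer $N$.

### 3.1 The values of $4g$ columns

On integer matrices of norm $O(N)$, the map $\phi$ takes $O(N^{2m})$ values. We show that $4g$ columns nearly attain this number.

Identify $[V',V'']\in\mathbb Z^{n\times4g}$ with $V=V'+\mathrm iV''$ in $\Lambda:=\mathbb Z[\mathrm i]^{n\times2g}$, and extend $\beta$ complex bilinearly. In this subsection $\phi(V)$ always denotes the value at the real matrix, so that

$$
\phi(V)=\phi(V')+\phi(V'')=\beta(V,\overline V).
$$

Put $E:=4ng$. For an integer $c\ge1$, let $\Gamma_c$ be the set of matrices in $\Lambda$ whose entries have real and imaginary parts in $[-cN,cN]$. Every additive map $L$ on $\Lambda$ satisfies

$$
|L(\Gamma_c)|\le c^E|L(\Gamma_1)|,\qquad |\Gamma_c\cap\ker L|\cdot|L(\Gamma_1)|\le|\Gamma_{c+1}|. \tag{3}
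$$

The first inequality holds because $c^E$ translates of $\Gamma_1$ cover $\Gamma_c$. For the second, choose one preimage in $\Gamma_1$ of each element of $L(\Gamma_1)$. The sums of these preimages with the elements of $\Gamma_c\cap\ker L$ are distinct and lie in $\Gamma_{c+1}$.

For $P\in\Lambda$, let

$$
\lambda(P):=\big|\{\beta(P,Y)\mid Y\in\Gamma_1\}\big|.
$$

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_K$ be distinct Gaussian integers of modulus at most $5^K$. Then, uniformly for $P,P'\in\Lambda$,*

$$
\max_{1\le j\le K}\lambda(P'+\gamma_jP)\gtrsim\lambda(P)^{1-1/K}.
$$

*Proof.* Choose $\mathcal Y\subseteq\Gamma_1$ of cardinality $\lambda(P)$ on which $\beta(P,\cdot)$ is injective. For $Y_0,\dots,Y_{K-2}\in\mathcal Y$, put $Y(t):=\sum_{s=0}^{K-2}t^sY_s$ and consider the vector polynomial

$$
\beta(P'+tP,\,Y(t)).
$$

With $Y_{K-1}:=0$, its coefficient of $t^{s+1}$ is $\beta(P,Y_s)+\beta(P',Y_{s+1})$. The polynomial therefore determines $Y_{K-2},\dots,Y_0$, in this order, and we obtain $\lambda(P)^{K-1}$ distinct polynomials.

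Each has degree at most $K-1$, so it is determined by its values at $\gamma_1,\dots,\gamma_K$. Moreover, $Y(\gamma_j)\in\Gamma_c$ for $c:=2K5^{K^2}$. By (3),

$$
\lambda(P)^{K-1}\le\prod_{j=1}^K\Big(c^E\lambda(P'+\gamma_jP)\Big).
$$

Taking $K$th roots proves the claim, since $c^E\lesssim1$. □

**Lemma 3.** *Let $Z\in\mathbb R^{n\times4g}$ and $0<\zeta\le1$ satisfy $\|Z\|\lesssim1$ and $1/\zeta\lesssim1$. For $V^\circ\in\mathbb Z^{n\times4g}$, put*

$$
\mathcal V:=\{V\in\mathbb Z^{n\times4g}\mid V\equiv V^\circ\ (\mathrm{mod}\ M_1),\ \|V-NZ\|\le\zeta N\}.
$$

*If $N$ is large, then $|\phi(\mathcal V)|\gtrsim N^{2m-\delta/2}$.*

*Proof.* We first find one matrix with large $\lambda$. Let

$$
H:=\Big\lfloor\frac{\zeta N}{4KM_1\|U_0\|}\Big\rfloor,\qquad P_0:=M_1[U_0,HU_0]\in\Lambda.
$$

Then $1\le H\le N$, $H\gtrsim N$, and $K\|P_0\|\le\zeta N/2$. We have

$$
\beta(P_0,[Y',Y''])=M_1\beta(U_0,Y'+HY'').
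$$

As $[Y',Y'']$ runs through $\Gamma_1$, the matrix $Y'+HY''$ takes every value whose entries have integer real and imaginary parts in $[0,HN]$. Since $\beta(U_0,\cdot)$ is onto, it is injective on the matrices supported on some set of $m$ positions. Hence $\lambda(P_0)\ge(HN)^{2m}\gtrsim N^{4m}$.

Next, we pass to a positive proportion of $\mathcal V$. There are $\gtrsim N^E$ matrices $V\in\mathcal V$ with $\|V-NZ\|\le\zeta N/2$. For each of them, the matrices $V+jP_0$ with $1\le j\le K$ lie in $\mathcal V$. Select the one given by Lemma 2 with $\gamma_j=j$. No matrix is selected more than $K$ times, so we obtain $\mathcal G\subseteq\mathcal V$ with

$$
|\mathcal G|\gtrsim N^E,\qquad \lambda(V)\gtrsim N^{4m(1-1/K)}\quad\text{for all }V\in\mathcal G. \tag{4}
$$

Finally, we count the pairs $(V,\tilde V)\in\mathcal G^2$ with $\phi(V)=\phi(\tilde V)$. Now take

$$
\gamma_j:=(2+\mathrm i)^{K+j}(2-\mathrm i)^{K-j},\qquad j=1,\dots,K.
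$$

These numbers have modulus $5^K$, and they are distinct by unique factorization in $\mathbb Z[\mathrm i]$. By Lemma 2 and (4), for each pair there is $j$ such that

$$
P:=5^K\tilde V+\gamma_jV\quad\text{satisfies}\quad\lambda(P)\gtrsim N^{4m(1-1/K)^2}\ge N^{4m-\delta/2}. \tag{5}
$$

Let $Y$ be the complex conjugate of $5^K\tilde V-\gamma_jV$. The two mixed terms in $\beta(P,Y)$ add up to a purely imaginary vector, so

$$
\operatorname{Re}\beta(P,Y)=5^{2K}\big(\phi(\tilde V)-\phi(V)\big)=0.
$$

The triple $(j,P,Y)$ determines $(V,\tilde V)$, and both $P$ and $Y$ have norm $O(N)$. In particular, there are $O(N^E)$ choices of $(j,P)$.

Fix such a choice. The values of $\operatorname{Im}\beta(P,\cdot)$ on $\Gamma_1$ lie in $M_0^{-1}\mathbb Z^m$ and have norm $O(N^2)$, so there are $O(N^{2m})$ of them. By (5), the map $\operatorname{Re}\beta(P,\cdot)$ takes $\gtrsim N^{2m-\delta/2}$ values on $\Gamma_1$. The second inequality in (3) then leaves $O(N^{E-2m+\delta/2})$ choices of $Y$.

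Thus the number of pairs is $O(N^{2E-2m+\delta/2})$. By the Cauchy–Schwarz inequality it is at least $|\mathcal G|^2/|\phi(\mathcal G)|$. Together with (4), this proves the lemma. □

### 3.2 A signed weight on the remaining columns

Identify $\mathbb Z^{n\times k}$ with $\mathbb Z^D$, and let $\tilde U_0:=[U_0,0]\in\mathbb Z^{n\times k}$. Define

$$
F(u):=\frac{\phi(\tilde U_0+Mu)-\phi(U_0)}{M}=2\beta(\tilde U_0,u)+M\phi(u). \tag{6}
$$

By (2), $F$ is a polynomial map with integer coefficients. We construct a weight under which its values are exactly equidistributed modulo every small integer. The weight may be negative. This is harmless, since a nonzero weighted count of solutions still proves that a solution exists.

Write $u=[u_0,u_1,u_2,u_3]$, where $u_0,u_1,u_2$ have $g$ columns each. For a prime $p\nmid M$, choose integers $c_1,c_2$ with $1+c_1^2+c_2^2\equiv0\pmod p$, and set

$$
w_p(u):=\begin{cases}p^{ng},&u_0+c_1u_1+c_2u_2\equiv0\pmod p,\\0,&\text{otherwise}.\end{cases}
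$$

For a prime $p\mid M$, set $c_1=c_2=0$ and $w_p:=1$. If $\mathbb E$ denotes the mean of a periodic function on $\mathbb Z^D$, then $\mathbb E\,w_p=1$ in both cases. Put

$$
R:=N^{1/(20m)},\qquad Q:=R^{1/(4D+12)}=N^{4\delta},
$$

and define, for squarefree $d$,

$$
h_d:=\prod_{p\mid d}(w_p-1),\qquad w:=\sum_{\substack{d\le Q\\ d\text{ squarefree}}}h_d .
$$

The function $h_d$ has period $d$, and $|h_d|\le d^D$.

**Lemma 4.** *Let $a\in\mathbb Z^m$ and $q\ge1$ satisfy $\gcd(a_1,\dots,a_m,q)=1$. Then $\mathbb E[w\,e(a^TF/q)]$ equals $1$ if $q=1$, equals $0$ if $1<q\le Q$, and is $O(Q^{-1/4})$ if $q>Q$.*

*Proof.* We first show that for every prime $p$, every $j\ge1$, and every integer vector $a'\not\equiv0\pmod p$,

$$
\mathbb E\big[w_p\,e(a'^TF/p^j)\big]=0. \tag{7}
$$

By (2), there is $Y\in\mathbb Z^{n\times g}$ such that the integer $2a'^T\beta(U_0,Y)$ is not divisible by $p$. Translate $u$ by $p^{j-1}[Y,c_1Y,c_2Y,0]$. This preserves $w_p$ and changes $F(u)$ by

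$$
2p^{j-1}\beta(U_0,Y)+2p^{j-1}M\beta(u_0+c_1u_1+c_2u_2,\,Y)+p^{2j-2}(1+c_1^2+c_2^2)M\phi(Y).
$$

On the support of $w_p$, the last two terms are divisible by $p^j$. For $p\nmid M$ this follows from the two defining congruences. For $p\mid M$ it holds because $p$ divides the coefficients of $M\beta$. Thus the mean in (7) is unchanged when multiplied by $e(2a'^T\beta(U_0,Y)/p)\ne1$, so it vanishes.

Let $G:=\mathbb E[e(a^TF/q)]$. By the Chinese remainder theorem, both $G$ and $\mathbb E[h_d\,e(a^TF/q)]$ factor over the primes. A prime that divides $d$ but not $q$ contributes $\mathbb E[w_p-1]=0$ to the second product. By (7), a prime that divides both contributes the negative of its factor in $G$. Therefore

$$
\mathbb E[w\,e(a^TF/q)]=G\sum_{d\mid q,\ d\le Q}\mu(d), \tag{8}
$$

where $\mu$ is the Möbius function. This settles the cases $q\le Q$.

If $\gcd(q,M)>1$, then $G=0$ by (7). Otherwise, we use $F(u+v)-F(u)=F(v)+2M\beta(u,v)$ and average first over $u$. This shows that $|G|^2$ is at most the density of those $v$ for which $2Ma^T\beta(u,v)\equiv0\pmod q$ for all $u$. Taking $u=\tilde U_0$, every such $v$ satisfies $2a^T\beta(\tilde U_0,v)\equiv0\pmod q$. By (2), this last condition has density $1/q$.

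Hence $|G|\le q^{-1/2}$. Since $q$ has $O(q^{1/4})$ divisors, (8) gives the remaining case. □

Let $\psi$, $f$, and $\eta$ be given by Lemma 1, and put $T:=MN^2$. Define two finitely supported functions on $\mathbb Z^m$ by

$$
\nu(z):=N^{-D}\sum_{u:\,F(u)=z}w(u)\psi(u/N),\qquad \nu_0(z):=T^{-m}f(z/T).
$$

We write $\hat\nu(\alpha):=\sum_z\nu(z)e(\alpha^Tz)$, and similarly for $\hat\nu_0$. Further, let $\hat f(\xi):=\int f(z)e(\xi^Tz)\,dz$.

**Lemma 5.** *If $N$ is large, then $|\hat\nu(\alpha)-\hat\nu_0(\alpha)|\lesssim N^{-\delta}$ for all $\alpha\in\mathbb R^m$.*

*Proof.* By periodicity, assume that $\|\alpha\|_\infty\le1/2$. Set $J(\alpha):=\hat f(T\alpha)$ if $\|\alpha\|_\infty\le N^{-9/5}$, and $J(\alpha):=0$ otherwise. We show that both transforms equal $J(\alpha)+O(N^{-\delta})$.

*The transform of $\nu_0$.* If $\|\alpha\|_\infty\le N^{-9/5}$, then $\hat\nu_0(\alpha)$ is a Riemann sum of mesh $1/T$ for $\hat f(T\alpha)$. The integrand has Lipschitz constant $O(N^{1/5})$, so the error is $O(N^{-9/5})$. If $|\alpha_i|>N^{-9/5}$ for some $i$, then translating $z$ by the $i$th unit vector gives $|1-e(\alpha_i)|\,|\hat\nu_0(\alpha)|\lesssim1/T$. Hence $\hat\nu_0(\alpha)=O(N^{-1/5})$.

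For $\hat\nu$, call $\alpha$ *major* if

$$
\alpha=a/q+\theta,\qquad 1\le q\le N^{1/5},\qquad\|\theta\|_\infty\le N^{-9/5},
$$

with $a\in\mathbb Z^m$. We may assume that $a/q$ is in lowest terms.

*Major $\alpha$.* If $\psi(u/N)\ne0$, then $F(u)=T\phi(u/N)+O(N)$, and so

$$
e(\theta^TF(u))=e\big(T\theta^T\phi(u/N)\big)+O(N^{-4/5}).
$$

The function $x\mapsto\psi(x)e(T\theta^T\phi(x))$ has Lipschitz constant $O(N^{1/5})$, and its integral is $\hat f(T\theta)$ by Lemma 1. For each $d$, split the sum over $u$ into residue classes modulo $dq$. On each class $h_d\,e(a^TF/q)$ is constant, and what remains is a Riemann sum of mesh $dq/N\le QN^{-4/5}$. Summing over $d$ gives

$$
\hat\nu(\alpha)=\mathbb E[w\,e(a^TF/q)]\,\hat f(T\theta)+O(Q^{D+2}N^{-3/5}).
$$

The error is $O(1/Q)$, since $Q^{D+3}=R^{1/4}\le N^{3/5}$. If $\|\alpha\|_\infty\le N^{-9/5}$, we take $q=1$ and $a=0$. Otherwise $q>1$. In both cases Lemma 4 gives $\hat\nu(\alpha)=J(\alpha)+O(N^{-\delta})$.

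*The remaining $\alpha$.* Here $J(\alpha)=0$. The matrices $xx^T$ with $x\in\{0,1\}^n$ span $\mathbb S^n$, and $\mathcal A$ is onto. Thus there are $v_1,\dots,v_m\in\{0,1\}^{n\times k}$ such that the integer matrix $B$ with rows $M\phi(v_i)^T$ is nonsingular.

Fix $d\le Q$ and let $\xi:=d^2B\alpha$. By Dirichlet's theorem, for each $i$ there are coprime integers $a_i,q_i$ with

$$
1\le q_i\le N^2/R,\qquad|q_i\xi_i-a_i|\le R/N^2 .
$$

Suppose that all $q_i\le R$, and put $q:=d^2|\det B|\,q_1\cdots q_m$. Then $q\lesssim Q^2R^m\le N^{3/20}$. Since $|\det B|\,B^{-1}$ is an integer matrix, $q\alpha$ is within $O(R^m/N^2)$ of an integer vector. For large $N$ this makes $\alpha$ major, a contradiction. Hence $q_i>R$ for some $i$.

Partition $\mathbb Z^D$ into the lines $\{u+t\,dv_i\mid t\in\mathbb Z\}$. Only $O(dN^{D-1})$ of them meet the support of $\psi(\cdot/N)$. On each line, $h_d$ is constant and $\alpha^TF$ is a quadratic polynomial in $t$ with leading coefficient $\xi_i$. The factor $\psi(\cdot/N)$ has total variation $O(1)$ on the line and is supported on an interval of $O(N)$ values of $t$.

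By Theorem 1 and partial summation, the sum of $\psi(u/N)e(\alpha^TF(u))$ over a line is

$$
O\big((N^2R^{-1}\log N)^{1/2}\big)=O(NR^{-1/4}).
$$

Consequently,

$$
|\hat\nu(\alpha)|\lesssim\sum_{d\le Q}d^{D+1}R^{-1/4}\le Q^{D+2}R^{-1/4}=1/Q\le N^{-\delta}.
$$

This completes the proof. □

### 3.3 Exact feasibility

We now combine Lemma 5 with two applications of Lemma 3.

**Theorem 2.** *Let $W$ satisfy* (1)*, and let $0<\epsilon\le1$. Then there is $U\in\mathbb Q^{n\times(k+8g)}$ with*

$$
\mathcal A(UU^T)=b,\qquad\|U-W\|\le4\epsilon,
$$

*whose encoding length is bounded by a polynomial in $\ell$.*

*Proof.* Let $0<\zeta\le\epsilon$ be specified below. By Lagrange's theorem, write $M_1-1=s_1^2+s_2^2+s_3^2+s_4^2$ with integers $s_j$. Let $\mathcal V_1$ and $\mathcal V_2$ be the sets in Lemma 3 for

$$
(Z,V^\circ)=\big(MW_1,\,[s_1U_0,s_2U_0,s_3U_0,s_4U_0]\big)\quad\text{and}\quad(Z,V^\circ)=(MW_2,\,0),
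$$

respectively. Define

$$
\mathcal Z_1:=\Big\{\frac{\phi(U_0)+\phi(V_1)}M\;\Big|\;V_1\in\mathcal V_1\Big\},\qquad
\mathcal Z_2:=\Big\{\frac{\phi(V_2)}M\;\Big|\;V_2\in\mathcal V_2\Big\}.
$$

If two integer matrices are congruent modulo $M_1$, then their values under $\phi$ differ by an element of $M\mathbb Z^m$. For the first choice of $V^\circ$ we also have $\phi(U_0)+\phi(V^\circ)=M_1\phi(U_0)\in M\mathbb Z^m$. Therefore $\mathcal Z_1,\mathcal Z_2\subseteq\mathbb Z^m$.

For $z_1\in\mathcal Z_1$ and $z_2\in\mathcal Z_2$, the integer vector $z:=Tb-z_1-z_2$ satisfies

$$
\frac zT=b-\phi\Big(\frac{V_1}{MN}\Big)-\phi\Big(\frac{V_2}{MN}\Big)-\frac{\phi(U_0)}{(MN)^2}=\phi(W_0)+O(\zeta)+O(N^{-2}).
$$

Choose $\zeta$ with $1/\zeta\lesssim1$ so that $\|z/T-\phi(W_0)\|\le\eta$ for large $N$. Then Lemma 1 gives

$$
\nu_0(Tb-z_1-z_2)\gtrsim N^{-2m}\qquad\text{for all }z_1\in\mathcal Z_1,\ z_2\in\mathcal Z_2. \tag{9}
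$$

Let $\sigma_j(\alpha):=|\mathcal Z_j|^{-1}\sum_{z_j\in\mathcal Z_j}e(\alpha^Tz_j)$. By Fourier inversion, the average of $(\nu-\nu_0)(Tb-z_1-z_2)$ over $\mathcal Z_1\times\mathcal Z_2$ equals

$$
\int_{[0,1]^m}\big(\hat\nu(\alpha)-\hat\nu_0(\alpha)\big)\,e(-T\alpha^Tb)\,\sigma_1(\alpha)\sigma_2(\alpha)\,d\alpha .
$$

Parseval's identity gives $\int|\sigma_j|^2=1/|\mathcal Z_j|$. By the Cauchy–Schwarz inequality and Lemmas 3 and 5, the integral is

$$
O\big(N^{-\delta}\,|\mathcal Z_1|^{-1/2}|\mathcal Z_2|^{-1/2}\big)=O(N^{-2m-\delta/2}).
$$

Since $1/\delta$ is polynomially bounded, this is smaller than the lower bound in (9) for some large $N$ whose logarithm is polynomial in $\ell$. For this $N$, we have $\nu(Tb-z_1-z_2)\ne0$ for some $z_1,z_2$. Hence there is $u\in\mathbb Z^D$ with

$$
F(u)=Tb-z_1-z_2,\qquad\psi(u/N)\ne0.
$$

Let $V_1,V_2$ correspond to $z_1,z_2$, and set

$$
U:=\frac1{MN}\,[\tilde U_0+Mu,\ V_1,\ V_2].
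$$

By (6), $(MN)^2\phi(U)=M(F(u)+z_1+z_2)=(MN)^2b$. Moreover,

$$
\|U-W\|\le\frac{\|U_0\|}{MN}+\epsilon+2\zeta\le4\epsilon.
$$

The entries of $U$ have denominator $MN$ and are $O(1)$, which bounds the encoding length. □

## 4 Rounding of nondegenerate and optimal solutions

### 4.1 Nondegenerate solutions

Our main result follows by appending a small nondegenerate block to a factor of the given solution.

**Theorem 3.** *Let $X^*$ be a primal nondegenerate feasible solution of rank $r$, and put*

$$
s:=\max\{r+g,\ 11g\}\le11r.
$$

*For every $0<\epsilon\le1$ there is $U\in\mathbb Q^{n\times s}$ such that $X:=UU^T$ satisfies*

$$
\mathcal A(X)=b,\qquad\|X-X^*\|\le\epsilon.
$$

*The encoding length of $U$ is bounded by a polynomial in the encoding length of $(A^1,\dots,A^m,b)$, $\log\operatorname{cond}(X^*)$, and $\log(1/\epsilon)$.*

*Proof.* Since $g\le r$, we have $s\le11r$. Write $X^*=VV^T$ with $V\in\mathbb R^{n\times r}$, and put $\epsilon':=\epsilon/(18\operatorname{cond}(X^*))$. Let $\ell$ also bound $\log(1/\epsilon')$.

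Apply property 3 of Lemma 1 to $V$ and $\epsilon'$. It gives $t>0$ with $1/t\lesssim1$ and a matrix $V'$ such that

$$
t\|U_0\|\le\epsilon',\qquad\|V'-V\|\le\epsilon',\qquad\phi(V')=b-t^2\phi(U_0).
$$

Let $W:=[tU_0,V',0]$, padded with zeros to $s$ columns. Then $\phi(W)=b$. Its first $k:=s-8g\ge3g$ columns form a matrix $W_0$ that contains $tU_0$, so $\omega(W_0)\ge t\,\omega(U_0)$. Here $1/\omega(U_0)\lesssim1$, because $\omega(U_0)$ is the least singular value of a rational matrix of full rank and polynomial encoding length.

Thus Theorem 2 applies with accuracy $\epsilon'$, after a polynomial increase of $\ell$. The resulting $U$ satisfies $\|U-[0,V,0]\|\le6\epsilon'$, and hence

$$
\|UU^T-X^*\|\le6\epsilon'(2\|V\|+6\epsilon')\le\epsilon. \qquad\square
$$

**Remark 1.** For sparse problems $g$ is small, by a standard argument from matrix completion, see [7]. Suppose that the off-diagonal supports of all $A^i$ lie in a graph of maximum degree $\Delta$. Take $U$ with $\Delta+1$ columns and rows in general position. Every row of $\sum_iy_iA^i$ has at most $\Delta+1$ nonzero entries, so $\sum_iy_iA^iU=0$ forces $y=0$. Hence $g\le\Delta+1$, and for bounded $\Delta$ the rank in Theorem 3 increases only by an additive constant.

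**Remark 2.** Suppose that a rational $\hat X$ with $\|\hat X-X^*\|\le\epsilon$ is available, for instance from an interior point method. One can enumerate rational $n\times s$ matrices by encoding length until $\mathcal A(UU^T)=b$ and $\|UU^T-\hat X\|\le2\epsilon$. By Theorem 3 this search stops within the stated length, and its output can be verified in polynomial time. The search itself may take exponential time.

### 4.2 Rounding with the ranks of the optimal partition

If nondegeneracy holds with $8g$ dimensions to spare, then no columns have to be added, and complementarity can be kept as well. Strict complementarity is not required.

**Theorem 4.** *Let $(X^*,y^*,S^*)$ be a maximally complementary optimal solution. Assume that $n_{\mathcal B}\ge11g$ and that $\mathcal B$ contains a nondegenerate subspace of dimension $n_{\mathcal B}-8g$. Then $(X^*,y^*,S^*)$ is a limit of rational triples $(X,y,S)$ with*

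$$
\mathcal A(X)=b,\qquad X,S\succeq0,\qquad XS=0,\qquad\operatorname{rank}X=n_{\mathcal B},\qquad\operatorname{rank}S=n_{\mathcal N}.
$$

*Each triple is an exact optimal solution for the objective $\tilde C:=\sum_iy_iA^i+S$, which tends to $C$.*

*Proof.* Write $X^*=WW^T$ with $W\in\mathbb R^{n\times n_{\mathcal B}}$. After multiplying $W$ on the right by an orthogonal matrix, its first $n_{\mathcal B}-8g$ columns span the given subspace. Then (1) holds, and Theorem 2 gives rational matrices $U\to W$ with $\phi(U)=b$. Eventually $U$ has full column rank.

Write $S^*=ZZ^T$ with $Z\in\mathbb R^{n\times n_{\mathcal N}}$, so that $W^TZ=0$. Choose rational $\tilde Z\to Z$ and $y\to y^*$, and put

$$
X:=UU^T,\qquad\Pi:=I-U(U^TU)^{-1}U^T,\qquad S:=\Pi\tilde Z\tilde Z^T\Pi .
$$

These matrices are rational, and $XS=0$. Since $\Pi\tilde Z\to Z$, we have $S\to S^*$, and eventually $\operatorname{rank}S=n_{\mathcal N}$. □

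If $U$ has rank $k$, then the map $A\mapsto AU$ on $\mathbb S^n$ has rank $kn-k(k-1)/2$. Therefore $g\ge g_0$, where

$$
g_0:=\min\{k\le n\mid kn-k(k-1)/2\ge m\}\le\lceil2m/n\rceil .
$$

For the same reason, a fixed subspace of dimension $g_0$ is nondegenerate for all $(A^1,\dots,A^m)$ outside a proper algebraic set.

**Corollary 1.** *For given $n$ and $m$, there is a proper algebraic subset of the space of data $(A^1,\dots,A^m,b,C)$ with the following property. For rational data outside this subset, the conclusion of Theorem 4 holds for every maximally complementary optimal solution with $n_{\mathcal B}\ge11g_0$.*

*Proof.* Fix $r$ with $g_0\le r\le n$. Consider the real tuples $(A^1,\dots,A^m,\mathcal B,X,y,S)$ in which $\mathcal B$ is a subspace of dimension $r$, and $X,S\in\mathbb S^n$ have their ranges in $\mathcal B$ and $\mathcal B^\perp$, respectively. Since

$$
r(n-r)+\binom{r+1}2+\binom{n-r+1}2=\binom{n+1}2,
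$$

these tuples form a semialgebraic set of the same dimension as the data space. By the observation above, the tuples for which $\mathcal B$ contains no nondegenerate subspace of dimension $g_0$ form a semialgebraic subset of smaller dimension. Its image under $b=\mathcal A(X)$, $C=\sum_iy_iA^i+S$ therefore lies in a proper algebraic set.

Take the union of these sets over $r$. Outside it, the space $\mathcal B$ of any solution as in the statement contains a nondegenerate subspace of dimension $g_0$. Hence $g=g_0$. Enlarging this subspace inside $\mathcal B$ to dimension $n_{\mathcal B}-8g$ preserves nondegeneracy, so Theorem 4 applies. □

The optimal ranks of generic problems lie between $g_0$ and $\sqrt{2m}$, see [1, 11]. When $m$ is large and $m/n^2$ is small, Corollary 1 covers all but a short initial part of this interval. For example, if $m\le n$, then it applies whenever $n_{\mathcal B}\ge11$.

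### 4.3 Transfer of real rank bounds

For a strictly feasible problem, one need not be given a nondegenerate solution.

**Corollary 2.** *Suppose that for every real right hand side for which $(P)$ is feasible, it has a feasible solution of rank at most $p$. If $b$ is rational and $(P)$ is strictly feasible, then $\mathcal A(UU^T)=b$ for a rational matrix $U$ with $\max\{p+g,11g\}\le11p$ columns.*

*Proof.* The set $\phi(\mathbb R^{n\times p})$ is the image of the positive semidefinite cone under the surjective map $\mathcal A$. By strict feasibility, $b$ lies in its interior. Sard's theorem then shows that some $n\times p$ matrix is nondegenerate, so $g\le p$.

For small $t>0$ we have $b-t^2\phi(U_0)=\phi(V)$ with $V\in\mathbb R^{n\times p}$. Apply Theorem 2 to $W:=[tU_0,V,0]$, padded to $\max\{p+g,11g\}$ columns. □

Let $\Sigma_{v,d}$ be the cone of sums of squares of real forms of degree $d$ in $v+1$ variables. Let $p_{v,d}$ be the least number of real squares that suffices for all its elements.

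**Corollary 3.** *Every rational form in the interior of $\Sigma_{v,d}$ is a sum of $\max\{p_{v,d}+2^v,\ 11\cdot2^v\}$ squares of rational forms. For ternary forms in the interior, $\max\{d+6,44\}$ rational squares suffice.*

*Proof.* Let $\mathcal A$ send a Gram matrix to the coefficient vector of its form. This map is rational and onto, and it sends the positive definite matrices onto the interior of $\Sigma_{v,d}$. The columns of $U$ are the coefficient vectors of the forms being squared.

Fröberg, Ottaviani, and Shapiro [6] proved that a general complex form of degree $2d$ in $v+1$ variables is a sum of at most $2^v$ squares. Hence some maximal minor of the derivative of $\phi$ on matrices with $2^v$ columns is a nonzero polynomial, so $g\le2^v$. Now apply Corollary 2. For ternary forms, $p_{2,d}\in\{d+1,d+2\}$ by [18]. □

The ternary bound is optimal up to an additive constant. Indeed, the sums of $d$ real squares form a closed proper subset of $\Sigma_{2,d}$, so some rational interior forms need at least $d+1$ squares.

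### 4.4 Lower bounds

The last result shows that Theorem 3 needs both a factor larger than one and the nondegeneracy assumption.

**Proposition 1.** *The following hold for suitable strictly feasible problems with rational data.*

1. *For every $r\ge1$, there is a nondegenerate feasible solution of rank $r$ such that all nearby rational feasible solutions have rank $2r$.*
2. *For every $n\ge2$, there is a feasible solution of rank one, while all rational feasible solutions have rank $n$.*

*Proof.* For the first claim, let the equations describe the matrices

$$
X=\begin{bmatrix}I_r&Y\\Y&2I_r\end{bmatrix},\qquad Y\in\mathbb S^r .
$$

The choice $Y=0$ is strictly feasible. The choice $Y=\sqrt2I_r$ gives $X^*=VV^T$ with $V=[I_r,\sqrt2I_r]^T$. A combination of the constraint matrices has symmetric diagonal blocks $P_1,P_2$ and a skew-symmetric upper right block $\Omega$. If it annihilates $V$, then $P_1=-\sqrt2\,\Omega$ and $\Omega=\sqrt2P_2$, so all blocks vanish. Thus $X^*$ is nondegenerate.

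A rational $Y$ near $\sqrt2I_r$ is positive definite. It does not have the eigenvalue $-\sqrt2$, and therefore not the conjugate eigenvalue $\sqrt2$ either. The Schur complement $2I_r-Y^2$ is then nonsingular, and $\operatorname{rank}X=2r$.

For the second claim, let $\theta_1,\dots,\theta_n$ be the roots of an irreducible rational polynomial of degree $n$ with only real roots. Put $x_j:=(1,\theta_j,\dots,\theta_j^{n-1})^T$. For real polynomials $h$ of degree less than $n$, define

$$
X(h):=\sum_{j=1}^nh(\theta_j)\,x_jx_j^T .
$$

This linear map is injective. It has rational coefficients, since the power sums of the $\theta_j$ are rational. Let the equations describe the matrices $X(h)$ with $\sum_jh(\theta_j)=1$.

The feasible set is the simplex with the rank one vertices $x_jx_j^T$, and $h=1/n$ is strictly feasible. A rational feasible matrix comes from a nonzero rational $h$. By irreducibility, no $h(\theta_j)$ vanishes, so the rank is $n$. □

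## 5 Concluding remarks

We proved that, for rational data, a primal nondegenerate solution of an SDO problem can be approximated by rational, exactly feasible solutions whose rank is larger by at most an absolute factor. The best factor lies between 2 and 11. If an optimal solution has primal rank at least $11g$ and is nondegenerate with $8g$ dimensions to spare, then the ranks of the optimal partition and exact complementarity are preserved too, and the whole error is moved into the objective. The same arguments apply to dual nondegenerate solutions, once the dual feasible set is described by linear equations in $S$.

Two questions remain open. The first is the exact value of the best factor. The second is whether a rounded solution can be found in polynomial time. Our proof bounds its encoding length, but the counting arguments in Lemma 3 and Theorem 2 do not locate it.
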